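# Least-Squares Temporal Difference Learning without the Matrix and without Mixing

Claude

*Autonomous unpublished manuscript*

## Abstract

Least-squares temporal difference learning (LSTD) accumulates an $n\times n$ matrix, and its incremental version iLSTD keeps that matrix. We show that the matrix can be dropped with no first-order loss, and that this requires no mixing condition. We give a deterministic algorithm without tuning parameters that stores a constant number of vectors and spends $O(n)$ operations per transition when the horizon $T$ is known. An unknown horizon costs a logarithmic factor.

On every integrable stationary ergodic stream with nonsingular mean, the algorithm is asymptotically equivalent to LSTD under any polynomially growing normalization for which the noise sums have a bounded logarithmic moment. If sums of the matrices and of the noise over windows of length $m$ fluctuate on the scales $m^H$ and $m^{H'}$, with $H,H'<1<H+H'$, its distance to LSTD is $O_P(T^{H+H'-2})$. No algorithm with $o(n^2\log T)$ bits of memory improves this exponent. The upper bound covers off-policy LSTD($\lambda$) on finite irreducible chains with a nonsingular limit, even when the traces have infinite variance.

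## 1 Introduction

LSTD [1, 2] evaluates a policy by summing a stream of matrices $X_t$ and vectors $y_t$ and solving the resulting linear system. iLSTD [3, 4] was designed to obtain a similar answer at the cost of ordinary temporal difference learning (TD). It takes $O(n)$ operations per step when the features are sparse, but it still stores the summed matrix. Zinkevich [5] based its convergence on a very weak property of the data: the averaged coefficients converge, however slowly, to a definite limit.

We ask whether the aim of iLSTD can be met in that kind of generality. Can a method with the time and memory of TD be as accurate as LSTD when nothing is known about the speed of averaging? Our results all assume a nonsingular limiting matrix.

1. Our algorithm converges whenever the averaged coefficients do (Theorem 4).
2. On stationary ergodic streams it is asymptotically equivalent to LSTD, under a growth condition on the normalization and a logarithmic moment condition (Theorem 6). It inherits Gaussian, stable and long-memory limit laws without knowing which applies.
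3. Under polynomial bounds on window sums with $H+H'>1$, its distance to LSTD is at most of the order of the *product* of the error bounds for the averaged matrix and the averaged noise (Theorem 7).
4. Improving that exponent takes $\Omega(n^2\log T)$ bits. If only the running averages are controlled, any algorithm with $O(n^2)$ bits can differ from LSTD by the order of LSTD's own error (Theorem 8).

**Earlier work.** Averaged stochastic approximation attains the least-squares covariance under martingale or rapidly mixing Markov noise [6, 7]. It has a stable limit under martingale noise of infinite variance [8]. Two results come closest to our setting. Györfi and Walk [9] prove that constant-gain averaging converges on ergodic data, to a biased limit; their normal limits need martingale or mixing assumptions. Kouritzin and Sadeghi [10] obtain almost sure rates for heavy-tailed and long-range dependent data with a positive definite limit. Neither gives equivalence with least squares. For off-policy learning with unbounded traces, convergence is known for LSTD($\lambda$) [11] and for gradient and emphatic TD [12].

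For independent data, the bounds of [13, 14] have a second-order term $T^{-3/4}$ in root mean square, and they cover nonlinear problems. For linear problems with finite variance, Theorem 7 gives $T^{-1+\delta}$ in probability for every $\delta>0$.

Our algorithm maintains the residual vector of iLSTD. Updating it from fresh data is the idea behind SARAH [15] and ROOT-SGD [13], and growing epochs appear in streaming SVRG [16]. We use epochs that grow and then shrink, together with a solver that stops itself, so that Birkhoff's theorem at the two ends of the stream controls every epoch. The lower bound is a counting argument of the kind used in streaming linear algebra [17]. The memory bounds of [18, 19] concern a different question, high-precision regression with almost no noise.

The upper bounds are asymptotic in $T$, with constants that depend on the conditioning. We do not claim optimality when $H+H'\le1$.

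## 2 Preliminaries

Norms are Euclidean and operator norms. A *stream* is a sequence $X_t\in\mathbf R^{n\times n}$, $y_t\in\mathbf R^n$. For an integer interval $I$, write $X_I=\sum_{t\in I}X_t$, $\bar X_I=X_I/|I|$ and $y_I=\sum_{t\in I}y_t$. Put $A_t=X_{(0,t]}$ and $b_t=y_{(0,t]}$. The LSTD estimate is

$$\hat\theta_T=A_T^{-1}b_T,$$

with any convention when $A_T$ is singular. In TD learning $X_t$ has rank one, so a product with $X_t$ or $X_t^\top$ costs $O(n)$.

The analysis refers to a nonsingular matrix $A$ and a vector $\theta^*$, both unknown to the algorithm. Define $\sigma=1/\|A^{-1}\|$ and $\xi_I=y_I-X_I\theta^*$. Then

$$\hat\theta_T-\theta^*=A_T^{-1}\xi_{(0,T]}.\tag{1}$$

If $\|A_t/t-A\|\le\sigma/2$, then $\|A_t^{-1}\|\le2/(\sigma t)$. The letter $C$ denotes constants that may change from line to line.

An algorithm *uses $M$ bits* if it retains at most $M$ bits from one step to the next. It may be randomized, may know $t$ and $T$, and may compute without restriction within a step.

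Besides Birkhoff's ergodic theorem, we use two standard facts.

- For real martingale differences $d_i$ and $1\le p\le2$, we have $\mathbf E|\sum d_i|^p\le2\sum\mathbf E|d_i|^p$ [20].
- There is an absolute $c_1>0$ such that a $k\times k$ matrix with independent entries uniform on $[-c_1/\sqrt k,c_1/\sqrt k]$ has norm at most $1$ with probability at least $1/2$ [21, Section 4.4].

## 3 Theoretical Results

We first define the algorithm and prove estimates that hold for individual streams. Probability enters afterwards.

**The schedule.** For $T\ge16$, let

$$K=\lfloor\log_2T\rfloor-1,\qquad k_0=\lceil\sqrt K\rceil,\qquad L=2^{k_0},\qquad \tau_k=2^k(\lfloor T/2^k\rfloor-1).$$

Thus $L\to\infty$ and $L=T^{o(1)}$. The number $\tau_K$ is a power of two. Let $t_0<\dots<t_J$ be the sequence

$$L,\ 2L,\ 4L,\ \dots,\ \tau_K,\ \tau_{K-1},\ \dots,\ \tau_{k_0}.$$

Put $t_{J+1}=T$ and define $F$ by $t_F=\tau_K$. Block $j$ is $I_j=(t_j,t_{j+1}]$. Its length is $m_j$, its second half is $I_j^+$, and $w_j=m_j/t_j$.

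Since $\tau_{k-1}-\tau_k\in\{2^{k-1},2^k\}$ and $2^k\le T-\tau_k<2^{k+1}$, the schedule has the following properties.

- **(S1)** $L\le m_j\le t_j$, $m_j\le4m_{j+1}$ and $m_J<2L$. Each range $[2^i,2^{i+1})$ contains $m_j$ for at most four indices $j$.
- **(S2)** $m_j=t_j$ for $j<F$, and $T-t_j\le4m_j$ for $j\ge F$. Also $t_F>T/3$ and $\sum_{j\ge F}w_j\le2$.

**The solver.** Given a vector $\mu$ and a block of length $m$, cut consecutive intervals $P_1,Q_1,P_2,Q_2,\dots$ from the start of the block, with $|P_i|=|Q_i|=\lfloor m/(8i^2)\rfloor$. They fit in its first half. Start from $u=0$. In round $i$:

1. Compute $r=\mu-\bar X_{P_i}u$. If $\|r\|\le\|\mu\|/64$, return $u$.
2. Compute $g=\bar X_{Q_i}^\top r$, and replace $u$ by $u+(\|r\|^2/\|g\|^2)g$.

Return $0$ if $g=0$ or if the intervals become empty. The step length in 2 is Polyak's.

**The algorithm.** Set $\theta_0=0$ and $\mu_0=b_L$. For $0\le j<J$, let $u_j$ be the output of the solver on $\mu_j$ and $I_j$, and set

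$$\theta_{j+1}=\theta_j+\frac{u_j}{t_j},\qquad
\mu_{j+1}=\mu_j+y_{I_j}-X_{I_j}\theta_j-\frac{t_{j+1}}{t_j}\bar X_{I_j^+}u_j.\tag{2}$$

This is the residual update of iLSTD, with the stored average $A_{t_{j+1}}/t_{j+1}$ replaced by $\bar X_{I_j^+}$. As a safeguard, also accumulate

$$\nu=\mu_F+y_{(t_F,T]}-X_{(t_F,T]}\theta_F.$$

The output $\tilde\theta_T$ is the projection of $\theta_J$ onto the ball with center $\theta_F$ and radius $(\|\nu\|/T)^{1/2}$. Each step takes at most three products with $X_t$ or its transpose, and a constant number of vectors is stored.

If the horizon is unknown, we run the algorithm for all horizons at once and share identical computations, much as in an exponential histogram [22]. At time $t$:

- All runs still in their initial interval share one sum.
- A run in a doubling block is determined by $L$, which has $O(\log t)$ possible values.
- Any other run is determined by $k$, its latest boundary $\tau_k$, and at most one further bit for the current block length. Indeed, $(k,\tau_k)$ determines $K$, $L$ and all earlier boundaries. Here $2^k\le t$, and $\tau_k$ is a multiple of $2^k$ within $2^{k+1}$ of $t$.

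So $O(\log t)$ copies produce every $\tilde\theta_t$.

**Deterministic estimates.** Let $N=\lfloor2^{15}\|A\|^2/\sigma^2\rfloor+1$, and take $T$ large enough that $L\ge8N^2$. Let $\epsilon_j$ be the maximum of $\|\bar X_I-A\|/\sigma$ over the following intervals $I$:

- $(0,t_j]$, $(0,t_{j+1}]$ and $I_j$;
- when $j<J$, also $I_j^+$ and the intervals $P_i,Q_i$ of block $j$ with $i\le N$.

These are at most $2N+4$ deterministic intervals, each of length at least $m_j/(16N^2)$. Call block $j$ *good* if $\epsilon_j\le2^{-10}$.

**Lemma 1** *If block $j<J$ is good, then $\|u_j\|\le2\|\mu_j\|/\sigma$ and*

$$\|\mu_j-\bar X_{I_j^+}u_j\|\le(1/64+4\epsilon_j)\|\mu_j\|.$$

**Proof:** Drop the index $j$, assume $\mu\ne0$, and put $e=A^{-1}\mu-u$. We show inductively that $\|e\|\le\|\mu\|/\sigma$, which implies $\|u\|\le2\|\mu\|/\sigma$.

Suppose that round $i\le N$ does not stop. Then

$$\|\bar X_{Q_i}e-r\|=\|(\bar X_{Q_i}-A)e+(\bar X_{P_i}-A)u\|\le3\epsilon\|\mu\|\le\|r\|/4.$$

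Hence $g\cdot e=r\cdot\bar X_{Q_i}e\ge\frac34\|r\|^2$, and in particular $g\ne0$. The update decreases $\|e\|^2$ by at least

$$\frac{\|r\|^4}{2\|g\|^2}\ge\frac{\|r\|^2}{8\|A\|^2}\ge\frac{\|\mu\|^2}{2^{15}\|A\|^2}.$$

This cannot happen $N$ times, so the solver stops in some round $i\le N$. The last claim follows from the stopping rule and $\|\bar X_{P_i}-\bar X_{I^+}\|\le2\epsilon\sigma$. ■

Define the error in the maintained residual, and the noise of a block, by

$$D_j=\mu_j-(b_{t_j}-A_{t_j}\theta_j),\qquad x_j=\|\xi_{I_j}\|+2w_j\|\xi_{(0,t_j]}\|.$$

Note that $D_0=0$. When $A_{t_j}$ is invertible,

$$\theta_j-\theta^*=A_{t_j}^{-1}(\xi_{(0,t_j]}-\mu_j+D_j).\tag{3}$$

**Lemma 2** *If block $j<J$ is good, then*

$$\|D_{j+1}\|\le\|D_j\|+8\epsilon_j\|\mu_j\|,\qquad
\|\mu_{j+1}\|\le\tfrac1{16}\|\mu_j\|+x_j+2w_j\|D_j\|.\tag{4}$$

**Proof:** By (2),

$$D_{j+1}-D_j=\frac{t_{j+1}}{t_j}\bigl(\bar X_{(0,t_{j+1}]}-\bar X_{I_j^+}\bigr)u_j.$$

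Lemma 1 and $t_{j+1}\le2t_j$ give the first inequality.

For the second, write

$$X_{I_j}A_{t_j}^{-1}=w_j(\mathrm{Id}+\Delta),\qquad\|\Delta\|\le\frac{2\epsilon_j}{1-\epsilon_j}\le3\epsilon_j.\tag{5}$$

Substituting (3) into $y_{I_j}-X_{I_j}\theta_j=\xi_{I_j}-X_{I_j}(\theta_j-\theta^*)$ gives

$$\mu_{j+1}=(1+w_j)(\mu_j-\bar X_{I_j^+}u_j)+w_j\Delta\mu_j+\xi_{I_j}-w_j(\mathrm{Id}+\Delta)(\xi_{(0,t_j]}+D_j).$$

The first two terms have total norm at most $(1/32+11\epsilon_j)\|\mu_j\|\le\|\mu_j\|/16$. The others contribute at most $x_j+2w_j\|D_j\|$. ■

**Lemma 3** *If all blocks $j<F$ are good, then, with an absolute constant $C$,*

$$\sigma T\|\theta_F-\theta^*\|+\|D_F\|\le CW,$$

*where*

$$W=\|\xi_{(0,t_F]}\|+\sqrt{T/L}\,\|b_L\|+\sum_{j<F}\sqrt{T/t_j}\,x_j.$$

**Proof:** By (4), $U_j=\|D_j\|+\|\mu_j\|/8$ satisfies $U_{j+1}\le\frac54U_j+x_j/8$. Since $(5/4)^{F-j}\le\sqrt{T/t_j}$, we get $U_F\le W$. Now use (3) and $t_F>T/3$. ■

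Before the main theorem, we show that convergence of the averages suffices for consistency. Neither definiteness nor a bound on individual samples is needed.

**Theorem 4** *If $A_t/t\to A$ with $A$ nonsingular and $b_t/t\to A\theta^*$, then $\tilde\theta_T\to\theta^*$.*

**Proof:** Put

$$\Omega^+=\sup_{m\ge L}\ \frac1m\max_{s\le4m}\|X_{(0,s]}-sA\|.\tag{6}$$

This tends to zero as $T\to\infty$. For $j<F$, every interval in the definition of $\epsilon_j$ lies in $(0,2m_j]$, and its sum is a difference of two prefix sums. Hence $\epsilon_j\le32N^2\Omega^+/\sigma$, and these blocks are eventually all good.

Since $\xi_{(0,t]}=o(t)$, we have $\max_{j<F}x_j/t_j\to0$, and so $W=o(T)$. Lemma 3 gives $\theta_F\to\theta^*$ and $D_F=o(T)$. Finally,

$$\nu=D_F+b_T-A_T\theta_F=o(T),\tag{7}$$

so the radius of the safeguard ball tends to zero. ■

The next estimate compares the output directly with LSTD. Its main term contains only products of a matrix error and a noise term. Define

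$$\Lambda_j=\exp\Bigl(18\sum_{j\le k<F}\epsilon_k\Bigr),\qquad R=\|b_L\|+\sum_{j\le J}16^{j-J}x_j.$$

**Lemma 5** *If all blocks are good and $\|\theta_F-\hat\theta_T\|\le\sigma/2$, then, with an absolute constant $C$,*

$$\sigma T\|\tilde\theta_T-\hat\theta_T\|\le C\Bigl(\Lambda_0R+\sum_{0\le j<i<J}16^{j-i}\Lambda_j\epsilon_ix_j\Bigr).\tag{8}$$

**Proof:** Define weights backwards by $e_J=1/8$ and $e_j=\epsilon_j+e_{j+1}/16$. Then

$$e_j=\sum_{i=j}^{J-1}16^{j-i}\epsilon_i+\frac{16^{j-J}}8\le\frac18.$$

Let $V_j=\|D_j\|+8e_j\|\mu_j\|$. By (4),

$$V_{j+1}\le(1+16e_{j+1}w_j)V_j+8e_{j+1}x_j,\qquad V_0\le\|b_L\|.\tag{9}$$

By (S2), the blocks with $i\ge F$ contribute at most $1/4$ to $\sum_{i\ge j}e_{i+1}w_i$. The blocks with $j\le i<F$ contribute at most $\frac{16}{15}(e_F+\sum_{j\le k<F}\epsilon_k)$. Therefore

$$\prod_{i=j}^{J-1}(1+16e_{i+1}w_i)\le C\Lambda_j.$$

Unrolling (9) shows that every $V_j$ is bounded by the right side of (8). This bounds both $\|D_F\|$ and $V_J=\|D_J\|+\|\mu_J\|$.

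Next,

$$\hat\theta_{t_J}-\theta_J=A_{t_J}^{-1}(\mu_J-D_J),\qquad
\hat\theta_T-\hat\theta_{t_J}=A_T^{-1}\bigl(\xi_{I_J}-X_{I_J}A_{t_J}^{-1}\xi_{(0,t_J]}\bigr).$$

Estimate (5) also holds for $j=J$. It follows that $\sigma T\|\theta_J-\hat\theta_T\|\le C(V_J+x_J)$, and $x_J\le R$.

It remains to treat the projection. Let $\varrho$ be the radius of the ball. The identity in (7) gives

$$\|\hat\theta_T-\theta_F\|\le\frac2\sigma\Bigl(\varrho^2+\frac{\|D_F\|}T\Bigr).$$

If $\varrho\ge\sigma/2$, then $\hat\theta_T$ lies in the ball by hypothesis. Otherwise $2\varrho^2/\sigma\le\varrho$, so its distance to the ball is at most $2\|D_F\|/(\sigma T)$. Projection is nonexpansive, and (8) follows. ■

**Equivalence with LSTD.** The following assumption contains no mixing condition and no rate of convergence for the matrices.

**Assumption 1** *The stream and the positive numbers $a_m$ satisfy:*

1. *$(X_t,y_t)$ is stationary and ergodic, with $\mathbf E\|X_1\|+\mathbf E\|y_1\|<\infty$;*
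2. *$A=\mathbf EX_1$ is nonsingular, and $\theta^*=A^{-1}\mathbf Ey_1$;*
3. *for some $h\in(0,1]$ and $C$, we have $a_m/a_T\le C(m/T)^h$ for all $m\le T$;*
4. *$\sup_m\mathbf E\bigl[(\ln^+(\|\xi_{(0,m]}\|/a_m))^2\bigr]<\infty$.*

Item 3 holds for every regularly varying sequence of positive index. Item 4 holds if the normalized sums have a bounded moment of any positive order. By (1), it implies that the error of LSTD is $O_P(a_T/T)$.

**Theorem 6** *Under Assumption 1, $\tilde\theta_T\to\theta^*$ with probability 1, and*

$$\frac T{a_T}(\tilde\theta_T-\hat\theta_T)\to0\quad\text{in probability.}$$

*In particular, $(T/a_T)(\tilde\theta_T-\theta^*)$ has a limit law if and only if $(T/a_T)(\hat\theta_T-\theta^*)$ has one, and the two laws agree.*

**Proof:** Birkhoff's theorem and Theorem 4 give the first claim. They also give $\theta_F-\hat\theta_T\to0$ with probability 1.

We next show that all blocks are good simultaneously. Extend the stream to negative times, and define $\Omega^-$ as in (6) with $(T-s,T]$ in place of $(0,s]$. By stationarity and Birkhoff's theorem for the inverse shift, $\Omega^-\to0$ in probability.

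By (S2), each interval in the definition of $\epsilon_j$ either is a prefix of length at least $L$, or lies in $(0,2m_j]$, or lies in $(T-4m_j,T]$. Hence

$$\eta:=\max_j\epsilon_j\le32N^2(\Omega^++\Omega^-)/\sigma\to0\quad\text{in probability.}$$

With probability tending to 1, Lemma 5 therefore applies and $26\eta\le h/4$. On that event,

$$\Lambda_j\le(T/m_j)^{26\eta}\le(T/m_j)^{h/4}.$$

Integrability gives $\mathbf Ex_j\le Cm_j$, and (S1) gives $m_j\le2L\cdot4^{J-j}$. Thus $\mathbf ER\le CL$. Since item 3 bounds $a_T$ below by a multiple of $T^h$,

$$\Lambda_0R=O_P(T^{h/4}L)=o_P(a_T).\tag{10}$$

For the remaining term, fix $B\ge e$ and consider the inequalities

$$\|\xi_{I_j}\|\le B(T/m_j)^{h/4}a_{m_j},\qquad
\|\xi_{(0,t_j]}\|\le B(T/m_j)^{h/4}a_{t_j}.$$

By item 4 and stationarity, each fails with probability at most $C(\ln B+\frac h4\ln(T/m_j))^{-2}$. By (S1), they hold for all $j$ with probability at least $1-C/\ln B$. In that case, item 3 and $w_j\le w_j^h$ give

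$$x_j\le CB(m_j/T)^{3h/4}a_T.$$

The double sum in (8) is then at most

$$C\eta\sum_j(T/m_j)^{h/4}x_j\le CB\eta\,a_T\sum_j(m_j/T)^{h/2}\le CB\eta\,a_T.\tag{11}$$

The constants do not depend on $B$ or $T$. Combine (8), (10) and (11), let $T\to\infty$, and then let $B\to\infty$. ■

For example, suppose that $\xi_t=y_t-X_t\theta^*$ is a square-integrable martingale difference. Take $a_m=\sqrt m$ and apply the central limit theorem for stationary ergodic martingale differences. Then $\sqrt T(\tilde\theta_T-\theta^*)$ is asymptotically normal with covariance $A^{-1}\mathbf E[\xi_1\xi_1^\top]A^{-\top}$, however slowly the matrices average.

When rates are available, we can say how close the two estimates are. Stationarity is no longer needed.

**Assumption 2** *There are a nonsingular $A$, a vector $\theta^*$, numbers $p,B>0$, and exponents $H,H'\in(0,1)$ such that, for every interval $I$,*

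$$\mathbf E\bigl\|X_I-|I|A\bigr\|^p\le(B|I|^H)^p,\qquad\mathbf E\|\xi_I\|^p\le(B|I|^{H'})^p.$$

**Theorem 7** *Suppose that Assumption 2 holds with $H+H'>1$. For every $\delta>0$ there are $C$ and $T_0$ such that, for each $T\ge T_0$, with probability at least $1-\delta$,*

$$\|\hat\theta_T-\theta^*\|\le CT^{H'-1},\qquad\|\tilde\theta_T-\hat\theta_T\|\le CT^{H+H'-2}.$$

*The constants depend only on $\delta,p,B,H,H'$ and upper bounds for $\|A\|,\|A^{-1}\|,\|\theta^*\|$. In particular, they do not depend on $n$.*

**Proof:** We may assume $p\le1$, so that $p$-th powers are subadditive. The assumption gives

$$\mathbf E\epsilon_j^p\le Cm_j^{p(H-1)},\qquad\mathbf Ex_j^p\le Cm_j^{pH'},\qquad\mathbf E\|b_L\|^p\le CL^p.$$

By (S1), $\mathbf E(\sum_j\epsilon_j)^p\le CL^{p(H-1)}\to0$. With probability tending to 1, all blocks are therefore good and $\Lambda_0\le2$. The first claim now follows from (1).

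The same bounds give $\mathbf E(W/T)^p\to0$. By Lemma 3, the remaining hypothesis of Lemma 5 holds with probability tending to 1. Also $\mathbf ER^p\le CL^p$.

For $i>j$, (S1) gives $m_i^{H-1}\le4^{i-j}m_j^{H-1}$. By the Cauchy–Schwarz inequality,

$$\mathbf E\Bigl(\sum_{j<i}16^{j-i}\epsilon_ix_j\Bigr)^{p/2}
\le C\sum_{j<i}\bigl(4^{j-i}m_j^{H+H'-1}\bigr)^{p/2}
\le CT^{(H+H'-1)p/2}.$$

Since $L=T^{o(1)}$, Markov's inequality and (8) finish the proof. ■

If $H+H'\le1$, we may increase the exponents and obtain $O_P(T^{-1+\delta})$ for every $\delta>0$.

*Remark on precision.* The theorems above are stated in exact arithmetic, but Theorem 7 tolerates rounding. Round each stored vector after every step with error at most $T^{-4}$, and let the solver return $0$ when $\|\mu\|\le1$. Every accumulated sum is then accurate to $T^{-3}$. In each update of the solver on a good block, $\|r\|>1/64$ and $\|g\|\ge\sigma\|r\|/2$, so the slack in Lemma 1 absorbs this error for large $T$. In (4), $x_j$ becomes $x_j+4$ and the first inequality gains a term $O(T^{-3})$. Neither change affects the proof. All stored numbers are at most $T^{O(1)}$ with high probability, so $O(n\log(nT))$ bits suffice.

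**The matrix is needed to do better.** Let $c_M=c\,2^{-18M/n^2}$, where $c>0$ is a sufficiently small absolute constant.

**Theorem 8** *Let $n\ge2$, $T\ge4$ and $H,H'\in(0,1)$. Consider any algorithm that uses $M$ bits.*

*(a) There is a stationary ergodic stream with $A=\mathrm{Id}$ and $\theta^*=0$, satisfying Assumption 2 with $B=1$ for every $p$, on which the output differs from $\hat\theta_T$ by at least $c_MT^{H+H'-2}$ with probability at least $1/50$.*

*(b) If $T^H\le T/2$, there is a deterministic stream with $\|A\|,\|A^{-1}\|\le2$, $\theta^*=0$, and*

$$\|A_t-tA\|\le t^H,\qquad\|b_t\|\le t^H\qquad\text{for all }t,$$

*on which the output differs from $\hat\theta_T$ by at least $c_MT^{H-1}$ with probability at least $3/8$.*

**Proof:** Let $k=\lfloor n/2\rfloor$. Draw a $k\times k$ matrix $Y$ as in Section 2, conditioned on $\|Y\|\le1$. Let $G$ be the $n\times n$ matrix that has $Y$ in rows $1,\dots,k$ and columns $k+1,\dots,2k$, and zeros elsewhere. Then $G^2=0$ and $\|G\|\le1$.

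Independently, let $v$ be uniform among the basis vectors $e_{k+1},\dots,e_{2k}$. By Lemma 10 and $k\ge n/3$, any estimate of $Gv$ made from $v$ and $M$ bits about $G$ has error at least $c_22^{-18M/n^2}$ with probability at least $3/8$.

(a) Put $\alpha=T^{H-1}/2$ and $\beta=T^{H'-1}/2$. A *cycle* has four parts of $T$ steps each, in which $(X_t,y_t)$ equals, successively,

$$(\mathrm{Id}-\alpha G,\,0),\qquad(\mathrm{Id}+\alpha G,\,0),\qquad(\mathrm{Id},\,\beta v),\qquad(\mathrm{Id},\,-\beta v).$$

Concatenate cycles with independent pairs $(G,v)$, and shift by a uniform phase. This gives a stationary ergodic stream with mean $(\mathrm{Id},0)$. Deviations cancel over each cycle, so

$$\bigl\|X_I-|I|\mathrm{Id}\bigr\|\le\alpha\min(|I|,2T)\le|I|^H.$$

Likewise $\|\xi_I\|\le|I|^{H'}$.

With probability at least $1/16$, the window $(0,T]$ consists of $s$ steps of a second part followed by $T-s$ steps of a third part, with $T/4\le s\le3T/4$. Condition on such a phase. Since $G^2=0$,

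$$\hat\theta_T=\frac{T-s}T\,\beta\Bigl(v-\frac sT\alpha Gv\Bigr).$$

The coefficient of $Gv$ has absolute value at least $\frac3{64}T^{H+H'-2}$. Apart from independent randomness, the output depends only on $v$ and the memory at time $s$. It therefore yields an estimate of $Gv$ of the kind considered above. The claim follows because $\frac1{16}\cdot\frac38>\frac1{50}$.

(b) Put $m=\lfloor T^H\rfloor$ and $A=\mathrm{Id}+G/2$. Let $(X_t,y_t)=(\mathrm{Id},v)$ on $(T-m,T]$, and $(A,0)$ elsewhere. At most $\min(m,mt/T)\le t^H$ exceptional steps occur by time $t$, which gives the prefix bounds. Now

$$\hat\theta_T=\frac mT\Bigl(v-\frac{T-m}{2T}Gv\Bigr),$$

and the coefficient of $Gv$ has absolute value at least $T^{H-1}/8$. Argue as in (a), using the memory at time $T-m$. Then fix a pair $(G,v)$ by averaging. ■

With $M=o(n^2\log T)$, part (a) gives $T^{H+H'-2-o(1)}$, which matches the exponent in Theorem 7. In part (b), the error of LSTD itself is $O(T^{H-1})$. So when $M=O(n^2)$, bounds on the running averages alone cannot give uniform equivalence.

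The hard streams can be supplied as ordinary transition samples. For $\gamma>0$, each pair $(X_t,y_t)$ is the average LSTD(0) contribution of $n$ transitions. The $i$-th has features $\phi=\sqrt n\,e_i$, next features $\phi'=\sqrt n(e_i-X_t^\top e_i)/\gamma$, and reward $\sqrt n\,(y_t)_i$.

**Application to LSTD($\lambda$).** Let $S_t$ be a finite irreducible Markov chain with transition matrix $P$ and any initial state. Let $\rho(s,s')\ge0$ be importance ratios, so that $\sum_{s'}P(s,s')\rho(s,s')=1$. Write $\rho_t=\rho(S_t,S_{t+1})$. For features $\phi$, a reward function $r$, $\gamma\in[0,1)$ and $\lambda\in[0,1]$, the stream is given by:

1. $z_1=\phi(S_1)$ and $z_t=\phi(S_t)+\gamma\lambda\rho_{t-1}z_{t-1}$;
2. $X_t=z_t(\phi(S_t)-\gamma\rho_t\phi(S_{t+1}))^\top$;
3. $y_t=z_t\rho_t\,r(S_t,S_{t+1})$.

Yu [11] proved that $A_t/t$ and $b_t/t$ converge with probability 1 to their stationary means $A$ and $b$. The traces may have infinite variance.

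Let $\chi_p$ be the spectral radius of the matrix with entries $P(s,s')\rho(s,s')^p$. Since $\chi_1=1$, continuity gives some $p\in(1,2)$ with

$$(\gamma\lambda)^p\chi_p<1.\tag{12}$$

On-policy, every $p\in(1,2)$ satisfies (12).

**Theorem 9** *Suppose that $A$ is nonsingular, and put $\theta^*=A^{-1}b$. Then $\tilde\theta_T\to\theta^*$ with probability 1. For every $p\in(1,2)$ satisfying (12),*

$$\hat\theta_T-\theta^*=O_P(T^{1/p-1}),\qquad\tilde\theta_T-\hat\theta_T=O_P(T^{2/p-2}).$$

**Proof:** Convergence follows from Yu's result and Theorem 4. For the rates, we verify Assumption 2 with $H=H'=1/p$.

Let $f_t$ be an entry of $X_t$ or $y_t$. Expanding the trace gives $f_t=\sum_{k<t}f_t^k$, where $f_t^k$ is a function of $S_{t-k},\dots,S_{t+1}$. By (12) and the spectral radius formula, there is $\zeta\in(0,1)$ such that

$$\mathbf E\bigl[|f_t^k|^p\bigm|S_{t-k}\bigr]\le C\zeta^{kp}.$$

Let $\mathbf E_s$ denote conditioning on the states up to time $s$. Then $\mathbf E_{t-k}f_t^k=g_k(S_{t-k})$ for a function $g_k$ with $\max|g_k|\le C\zeta^k$, and

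$$f_t^k-g_k(S_{t-k})=\sum_{i=0}^k\bigl(\mathbf E_{t+1-i}f_t^k-\mathbf E_{t-i}f_t^k\bigr).$$

For fixed $k$ and $i$, the summands are martingale differences in $t$. By [20], their sum over any interval of length $m$ has $L^p$ norm at most $C\zeta^km^{1/p}$.

Let $\bar g_k$ be the stationary mean of $g_k$. Solving Poisson's equation for the finite chain writes the sum of $g_k(S_{t-k})-\bar g_k$ as a martingale plus a boundary term. Its $L^2$ norm is at most $C\zeta^k\sqrt m$.

These bounds are summable over $i\le k$ and $k\ge0$. The means omitted because $k\ge t$ total at most $\sum_t\sum_{k\ge t}|\bar g_k|<\infty$. Hence the sum of $f_t-\sum_k\bar g_k$ over the interval has $L^p$ norm at most $Cm^{1/p}$. The constant $\sum_k\bar g_k$ is the corresponding entry of $A$ or $b$. Theorem 7 now applies. ■

## References

[1] S. J. Bradtke and A. G. Barto. Linear least-squares algorithms for temporal difference learning. *Machine Learning*, 22, 1996.

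[2] J. A. Boyan. Technical update: Least-squares temporal difference learning. *Machine Learning*, 49, 2002.

[3] A. Geramifard, M. Bowling, and R. S. Sutton. Incremental least-squares temporal difference learning. *AAAI*, 2006.

[4] A. Geramifard, M. Bowling, M. Zinkevich, and R. S. Sutton. iLSTD: Eligibility traces and convergence analysis. *NIPS 19*, 2007.

[5] M. Zinkevich. The theoretical foundation for incremental least-squares temporal difference learning. Technical report, University of Alberta, 2006.

[6] B. T. Polyak and A. B. Juditsky. Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.*, 30, 1992.

[7] W. Mou, A. Pananjady, M. J. Wainwright, and P. L. Bartlett. Optimal and instance-dependent guarantees for Markovian linear stochastic approximation. *COLT*, 2022.

[8] H. Wang, M. Gürbüzbalaban, L. Zhu, U. Şimşekli, and M. A. Erdogdu. Convergence rates of stochastic gradient descent under infinite noise variance. *NeurIPS*, 2021.

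[9] L. Györfi and H. Walk. On the averaged stochastic approximation for linear regression. *SIAM J. Control Optim.*, 34, 1996.

[10] M. A. Kouritzin and S. Sadeghi. Convergence rates and decoupling in linear stochastic approximation algorithms. *SIAM J. Control Optim.*, 53, 2015.

[11] H. Yu. Least squares temporal difference methods: An analysis under general conditions. *SIAM J. Control Optim.*, 50, 2012.

[12] S. Liu, S. Chen, and S. Zhang. The ODE method for stochastic approximation and reinforcement learning with Markovian noise. *JMLR*, 26, 2025.

[13] C. J. Li, W. Mou, M. J. Wainwright, and M. I. Jordan. ROOT-SGD: Sharp nonasymptotics and asymptotic efficiency in a single algorithm. *COLT*, 2022.

[14] M. Sheshukova, D. Belomestny, A. Durmus, E. Moulines, A. Naumov, and S. Samsonov. Nonasymptotic analysis of stochastic gradient descent with the Richardson–Romberg extrapolation. arXiv:2410.05106.

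[15] L. M. Nguyen, J. Liu, K. Scheinberg, and M. Takáč. SARAH: A novel method for machine learning problems using stochastic recursive gradient. *ICML*, 2017.

[16] R. Frostig, R. Ge, S. M. Kakade, and A. Sidford. Competing with the empirical risk minimizer in a single pass. *COLT*, 2015.

[17] K. L. Clarkson and D. P. Woodruff. Numerical linear algebra in the streaming model. *STOC*, 2009.

[18] V. Sharan, A. Sidford, and G. Valiant. Memory-sample tradeoffs for linear regression with small error. *STOC*, 2019.

[19] OpenAI. Memory and precision in noiseless Gaussian regression. Preprint, github.com/openai/math, 2026.

[20] B. von Bahr and C.-G. Esseen. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. *Ann. Math. Statist.*, 36, 1965.

[21] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[22] M. Datar, A. Gionis, P. Indyk, and R. Motwani. Maintaining stream statistics over sliding windows. *SIAM J. Comput.*, 31, 2002.

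**Lemma 10** *Let $Y$ be as in the proof of Theorem 8, and let $i$ be independent and uniform on $\{1,\dots,k\}$. There is an absolute $c_2>0$ such that any estimate of $Ye_i$ made from $i$ and an $M$-bit message about $Y$ has error greater than $r=c_22^{-2M/k^2}$ with probability at least $3/8$.*

**Proof:** Fix any independent randomness used by the message or the estimate. Before conditioning on $\|Y\|\le1$, the columns of $Y$ are independent with density at most $(\sqrt k/(2c_1))^k$. The unit ball of $\mathbf R^k$ has volume at most $(2\pi e/k)^{k/2}$. A column therefore lies within distance $r$ of a given point with probability at most $(C_1r)^k$, where $C_1=\sqrt{2\pi e}/(2c_1)$.

Take $c_2=2^{-8}/C_1$. There are at most $2^M$ messages and $2^k$ sets of columns, and conditioning at most doubles probabilities. The probability that at least half of the columns are estimated to within $r$ is thus at most

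$$2\cdot2^{M+k}(C_1r)^{k^2/2}=2^{1+k-4k^2}\le\tfrac14.$$

Otherwise, the random column is missed with probability at least $1/2$. ■
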